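# Lower Bounds for Reward-Mixing MDPs with Structured Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In a reward-mixing Markov decision process, one of $M$ reward models is drawn secretly for each episode. With binary rewards, $S$ states and $A$ actions, finding an $\epsilon$-optimal policy takes about $(SA)^\kappa/\epsilon^2$ episodes, where $\kappa$ is known to lie between $\Omega(\sqrt M)$ and $2M-1$. We ask how far $\kappa$ can be lowered when rewards come from a known exponential family. We prove that no family brings it below $\lfloor\log_2(M+1)\rfloor$. This limit is essentially attained: for Gaussian, Poisson and all other families with at least $2M$ support points, $\kappa\le\lceil\log_2(M+1)\rceil$, with no assumptions on dynamics, separation or mixing weights. For a fixed finite support, the answer depends on the arithmetic of the reward values. The binomial family on $\{0,1,2\}$ has $\kappa=\Theta(\log M)$, whereas every exponential family on $\{0,1,\alpha\}$ with $\alpha$ irrational has $\kappa=\Omega(M^{1/6})$.

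## 1 Introduction

A reinforcement learning agent often serves users whose preferences it cannot observe. The reward-mixing Markov decision process (RM-MDP) of Kwon, Efroni, Caramanis and Mannor [1] isolates this difficulty. The dynamics are the same in all episodes, but each episode has a hidden context that selects one of $M$ reward models. Early rewards carry information about later ones, so the agent must learn how rewards are correlated along the paths it can follow.

For two equally likely contexts and binary rewards, [1] shows that exploring pairs of state-actions suffices and that $\Omega(S^2A^2/\epsilon^2)$ episodes are necessary. It proposes two extensions: more contexts, and structured reward distributions. The first was taken up in [2], which gives an upper bound of order $(SA)^{2M-1}/\epsilon^2$ and a lower bound of $(SA)^{\Omega(\sqrt M)}/\epsilon^2$.

Both lower bounds use a special property of binary rewards. A mixture of Bernoulli distributions is again Bernoulli, so an informative action can pass for an uninformative one. With Gaussian rewards, its excess variance would expose it. The known bounds therefore leave open how much a structured reward family can help.

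**Main Results and Contributions.** Let $\kappa$ be the best exponent of $SA$ achievable at the rate $\epsilon^{-2}$ (Definition 3). For $M\ge3$, our results are the last three rows of the following table.

| Reward family | Lower bound on $\kappa$ | Upper bound on $\kappa$ |
|---|---|---|
| Bernoulli | $\Omega(\sqrt M)$ [2] | $2M-1$ [2] |
| At least $2M$ support points (Gaussian, Poisson, gamma, …) | $\lfloor\log_2(M+1)\rfloor$ | $\lceil\log_2(M+1)\rceil$ |
| Binomial with two or more trials | $\lfloor\log_2(M+1)\rfloor$ | $6\lceil\log_2(M+1)\rceil-3$ |
| Support $\{0,1,\alpha\}$, $\alpha$ irrational | $\Omega(M^{1/6})$ | $2M-1$ [2] |

The logarithmic lower bound holds for every family. In the second row it determines $\kappa$ exactly when $M+1$ is a power of two. For example, seven Gaussian contexts have exponent exactly 3, where $2M-1=13$. For algorithms that explore without looking at rewards, as those of [1, 2] do, the exponent in that row is exactly $\lceil\log_2(M+1)\rceil$ for every $M\ge2$.

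The last row shows that the improvement does not extend to all non-binary families. It fails for families arbitrarily close to the binomial one, for which it holds.

**Related Work.** The closest work is [2], which builds on Chen and Moitra's study of mixtures of product distributions [5]. Both papers obtain logarithmic exponents when the probabilities lie on a fixed grid. Our parameters are continuous, and contexts may be arbitrarily close or rare. With a single state, actions can be repeated and the dependence on $A$ is polynomial [3]. With context-dependent transitions, the exponent is at least linear in $M$ [4].

Several of our tools have precedents.

- We use the action-amplification trees of [4], and the pure exploration of tuples from [1, 2], which follows [6].
- Our first construction uses a map of the cube that is bijective on every proper face but not on the whole cube. Such maps are studied as pseudo unique sink orientations [7].
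- Our second construction follows the plan of [5]: write a top-order correlation as a signed mixture, then absorb the negative weights. Their absorption relies on the convexity of the Bernoulli family. We replace it with a symmetrization step.
- Lemma 4.1 is a quantitative form of the fact that a nonzero signed measure with vanishing $k$-wise marginals has at least $2^{k+1}$ atoms [8]. Its proof is related to leading-monomial arguments in identity testing [9].
- Comparing mixtures through moments, without separation, is standard for Gaussian mixtures [10].

## 2 Problem Setup

**Definition 1 (Reward family).** A reward family $\mathcal F=\{P_\theta:\theta\in[0,1]\}$ has densities $p_\theta(r)\propto e^{\beta\theta r}$ with respect to a measure $\rho$ on $\mathbb R$. Here $\beta>0$, and the normalizer is finite on an open neighborhood of $[0,1]$. We write $Z\in\{2,3,\dots,\infty\}$ for the size of the support of $\rho$.

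This covers every one-parameter natural exponential family, restricted to a compact interval in the interior of its parameter space. The mean $\mu(\theta)$ is smooth with $\mu'>0$, and $\mathrm{KL}(P_\theta\|P_{\theta'})=O((\theta-\theta')^2)$.

**Definition 2 (RM-MDP over $\mathcal F$).** An instance has $S$ states, $A$ actions, horizon $H$, a transition kernel $T$ and an initial distribution. It has at most $M$ contexts, with weights $w_m$ and parameters $\theta_m(x)\in[0,1]$ for each state-action $x$. Each episode draws an unobserved context $m\sim w$. Given $m$, each visit to $x$ yields an independent reward from $P_{\theta_m(x)}$.

The agent knows $\mathcal F$ and $M$, but not the dynamics, weights or parameters. Policies may depend on the whole history of the episode, and $V^\pi$ denotes the expected total reward.

**Definition 3 (Sample complexity and exponent).** Let $K^*$ be the least number of episodes with which some algorithm returns an $\epsilon$-optimal policy with probability at least $3/4$ on every instance. The exponent $\kappa$ is the infimum of all $a$ such that $K^*=\tilde O((SA)^a/\epsilon^2)$ for every fixed $H$.

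### 2.1 Notation

A *path* is a sequence $x=x_{1:H}$ of state-actions, and $x_J=(x_t)_{t\in J}$. We treat the initial distribution as a transition from a dummy state-action $x_0$.

A policy or an exploration procedure is *oblivious* if it never uses observed rewards to choose actions. Running any policy on simulated rewards, drawn from distributions that depend only on $(t,x_t)$, gives an oblivious policy.

Throughout,
$$k=\lceil\log_2(M+1)\rceil=\lfloor\log_2(2M)\rfloor .$$
Positive constants $c_0,C_0$ depend only on $\mathcal F$. Constants $c,C$ depend only on $\mathcal F$ and $M$ unless stated otherwise. All may change from line to line. For $\gamma\in\mathbb N^H$ we write $z^\gamma=\prod_tz_t^{\gamma_t}$ and $|\gamma|=\sum_t\gamma_t$.

## 3 Hard Instances and Algorithms

Our constructions start from one observation:

> *If an informative action cannot imitate an uninformative one, it must be hidden among other informative actions.*

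**Overview of our approach.**

1. Section 3.1 builds mixtures in which replacing actions changes nothing until $d$ particular replacements are made together.
2. Section 3.2 gives an algorithm that explores only $k$-tuples of state-actions.
3. Section 3.3 states the resulting bounds.

### 3.1 Hidden Correlations

**Definition 4 (Hidden correlation).** Let $d\ge2$. Given weights $w_m$ and parameters $\theta_m(t,0),\theta_m(t,1)$ for $t\in[d]$, define
$$Q_b=\sum_mw_m\bigotimes_{t=1}^dP_{\theta_m(t,b_t)},\qquad b\in\{0,1\}^d .$$
This is a *hidden correlation of order $d$* if $Q_b=Q_{\mathbf 0}$ for all $b\ne\mathbf 1$. Its *gain* is
$$g=\sup_B\int \mathbb 1\{r_{1:d-1}\in B\}\,r_d\;d(Q_{\mathbf 1}-Q_{\mathbf 0}).$$

Here $b_t=1$ means that the agent chose a secretly marked action at stage $t$. We embed hidden correlations in MDPs whose sizes satisfy
$$A\ge2,\qquad S\ge2d,\qquad H\ge d\,(1+\lceil\log_AS\rceil).\tag{1}$$

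**Lemma 3.1.** *Assume (1). If there is a hidden correlation of order $d$ with at most $M$ contexts and gain $3\epsilon>0$, then*
$$K^*\ge\frac{(SA/4d)^d}{2\,\mathrm{KL}(Q_{\mathbf 0}\|Q_{\mathbf 1})}.$$

In our first construction, each incomplete set of replacements only permutes the contexts. It therefore works for any family.

**Lemma 3.2.** *For every $\mathcal F$, $d\ge2$ and $\epsilon\le c_0^d$, there is a hidden correlation of order $d$ with $2^d-1$ equally likely contexts, gain $3\epsilon$, and $\mathrm{KL}(Q_{\mathbf 0}\|Q_{\mathbf 1})\le C_0^d\epsilon^2$.*

The second construction needs only polynomially many contexts, but it requires an arithmetic condition. Call a finite set *$d$-Sidon* if distinct multisets of $d$ of its elements have distinct sums. For irrational $\alpha$, the set $\{0,1,\alpha\}$ is $d$-Sidon for every $d$. The set $\{0,1,2\}$ is not even $2$-Sidon.

**Lemma 3.3.** *Let $d\ge2$. Suppose that the support of $\mathcal F$ is finite and $d$-Sidon, and that*
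$$M\ge(d+1)^2\binom{d+Z-1}{d}^2.\tag{2}$$
*Then for every $\epsilon\le c$ there is a hidden correlation of order $d$ with at most $M$ contexts, gain $3\epsilon$, and $\mathrm{KL}(Q_{\mathbf 0}\|Q_{\mathbf 1})\le C\epsilon^2$.*

The three lemmas are proved in Appendix A.

### 3.2 Exploration and Model Recovery

Fix a partition of the reward values into at most $C$ cells. Let $\mathcal J$ be the collection of subsets of $[H]$ of size $\min(k,H)$.

**Algorithm 1.** The inputs are a phase length $K_0$ and a failure probability $\eta$. Set $\iota=C\log(HSAK_0/\eta)$.

1. For each $J\in\mathcal J$, run a phase of $K_0$ episodes. Let $N_t(\cdot)$ and $N_J(\cdot)$ count the values of $x_t$ and $x_J$ in the earlier episodes of the phase, and let $\hat T_t$ be the empirical kernel at time $t$. In each episode, play an oblivious policy that maximizes, under $\hat T$, the expectation of
$$B(x)=\Big(1\wedge\sqrt{\iota/N_J(x_J)}\Big)+\sum_{t=0}^{H-1}\Big(1\wedge\sqrt{S\iota/N_t(x_t)}\Big).$$
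2. Find a reward model over $\mathcal F$ with $M$ contexts such that, for all $J$ and $x_J$, every joint cell probability of the rewards at $x_J$ is within $\sqrt{\iota/N_J(x_J)}$ of its frequency in phase $J$.
3. Return an optimal policy for this reward model and the last $\hat T$.

For a path $x$, let $e(x)$ be the largest difference between a true and a fitted joint cell probability at $x_J$, over all $J\in\mathcal J$.

**Lemma 3.4.** *Let $M\ge2$ and $\zeta\in(0,1)$. With $CH^{3k+6}(SA)^k\zeta^{-2}\log(2HSA/\zeta\eta)$ episodes in total, the following holds with probability at least $1-\eta$. Every oblivious policy $\pi$ has $\mathbb E^\pi e(x)\le\zeta$, and its path distributions under $T$ and $\hat T$ are within $\zeta$ in total variation.*

The proof is in Appendix B.1.

### 3.3 Main Theoretical Results

**Lower Bounds.** The first theorem limits what any reward family can offer.

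**Theorem 3.5.** *Let $\mathcal F$ be any family, $M\ge3$ and $d=\lfloor\log_2(M+1)\rfloor$. If (1) holds and $\epsilon\le c_0^d$, then*
$$K^*\ge(c_0SA/d)^d/\epsilon^2 .$$
*For algorithms that explore obliviously, the same statement holds for all $M\ge2$ with $d=\lceil\log_2(M+1)\rceil$.*

The second shows that some families stay far above this limit.

**Theorem 3.6.** *Let $d\ge2$, let the support of $\mathcal F$ be finite and $d$-Sidon, and assume (1) and (2). Then $K^*\ge c\,(SA)^d/\epsilon^2$ for all $\epsilon\le c$. In particular, if the support is affinely independent over $\mathbb Q$, then $\kappa=\Omega(M^{1/(2Z)})$.*

**Upper Bounds.** Theorem 3.5 is tight, up to rounding, for all families with large support.

**Theorem 3.7.** *Let $M\ge2$ and $Z\ge2M$. With probability at least $1-\eta$, Algorithm 1 returns an $\epsilon$-optimal policy after*
$$C\,H^{O(M)}\,\frac{(SA)^{\lceil\log_2(M+1)\rceil}}{\epsilon^2}\,\log\frac{2HSA}{\epsilon\eta}$$
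*episodes of oblivious exploration.*

The arithmetic condition in Theorem 3.6 cannot be dropped.

**Theorem 3.8.** *Let $M\ge2$, and let $\mathcal F$ be a binomial family with $L\ge2$ trials. For every fixed $H$, we have $K^*=\tilde O((SA)^{6k-3}/\epsilon^2)$. Hence $\kappa=\Theta(\log M)$.*

So observing two conditionally independent binary rewards at each step, instead of one, lowers the exponent from $\Omega(\sqrt M)$ to $\Theta(\log M)$.

**Computational Complexity.** All four results concern sample complexity. The lower bounds hold regardless of running time, and we do not claim that model fitting or planning is efficient.

## 4 Analysis Overview

The first part of Theorem 3.5 follows from Lemmas 3.1 and 3.2, and the second part is proved in Appendix A.4. Theorem 3.6 follows from Lemmas 3.1 and 3.3. For its last claim, an affinely independent support is $d$-Sidon for every $d$, and the right side of (2) is at most $(d+1)^{2Z}$. To obtain the bounds on $\kappa$, fix $S=H=2d$ and a small $\epsilon$, and let $A$ grow.

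For Theorem 3.7, we must control the joint distribution of $H$ rewards using only $k$ of them at a time. To keep the rate $\epsilon^{-2}$, this control must be linear in the error, even when contexts nearly coincide. The following lemma provides it.

**Lemma 4.1 (Moments in Few Variables).** *Let $n\ge2$, $z_1,\dots,z_n\in[0,1]^H$ and $c_1,\dots,c_n\in\mathbb R$. Put $m_\gamma=\sum_jc_jz_j^\gamma$. Suppose that $|m_\gamma|\le\xi$ whenever $|\gamma|\le2n$ and $\gamma$ has at most $\log_2n$ nonzero entries. Then for all $\gamma$,*
$$|m_\gamma|\le3^{|\gamma|}(2n)^{12n^2}\xi .$$

We apply it to the difference between the true and fitted mixtures, with $n=2M$. As cells we take $2M$ consecutive intervals of positive $\rho$-measure whose endpoints are not atoms. These exist because $Z\ge2M$.

**Lemma 4.2 (Value Discrepancy).** *With these cells, let $\mathcal M'$ have the true dynamics and the fitted reward model. Then every policy $\pi$ satisfies*
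$$|V^\pi-V^\pi_{\mathcal M'}|\le CH^{2M}\sup_{\pi'\text{ oblivious}}\mathbb E^{\pi'}e(x).$$

Both lemmas are proved in Appendix B.

*Proof of Theorem 3.7.* By Lemmas 3.4 and 4.2, $|V^\pi-V^\pi_{\mathcal M'}|\le CH^{2M}\zeta$. Given the context, $\pi$ acts as an oblivious policy. Its value is then the expected sum of mean rewards along the path, and this sum is at most $CH$ in absolute value. Replacing $T$ by $\hat T$ therefore changes the value by at most $CH\zeta$. With $\zeta=\epsilon/(CH^{2M})$, every policy is evaluated to within $\epsilon/2$. ∎

### 4.1 Key Ideas for Theorem 3.8

Binomial rewards do not reveal the high powers of a parameter that Lemma 4.1 requires. They do reveal squares. Since $2^k>M$, the fitted contexts satisfy a multilinear equation $f=0$ on any $k$ state-actions. The mean of $f^2$ is observable, so the true contexts nearly satisfy the same equation.

Dividing by these equations shows that all policy values are nearly linear in $\tilde O((SA)^{2k-1})$ unknown moments, with known coefficients. A second round of exploration then evaluates a spanning set of policies. Appendix C gives the proof.

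## 5 Discussions and Future Work

We showed that the reward family can decide whether the exponent of an RM-MDP is logarithmic or polynomial in $M$. Three questions remain.

**Rounding.** When $Z\ge2M$ and $M+1$ is not a power of two, our bounds for unrestricted algorithms differ by one. By Theorem 3.5, any improvement of the upper bound must use rewards to guide exploration.

**Other Finite Supports.** We do not know the order of $\kappa$ for the support $\{0,1,3\}$, nor the correct power of $M$ in Theorem 3.6.

**Constants.** Our upper bounds have constants that grow faster than exponentially in $M$, and Theorem 3.8 treats $H$ as fixed. Like the Bernoulli lower bound of [2], Theorem 3.6 concerns accuracies that are small in terms of $M$.

## Appendix A Proofs of the Lower Bounds

### A.1 Proof of Lemma 3.1

**Dynamics.** Let $s=\lfloor(S-1)/d\rfloor\ge S/2d$. Build $d$ deterministic $A$-ary trees of $s$ states each, filled level by level. Call a state-action that does not lead to a child an *exit*. Each tree has
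$$N=s(A-1)+1\ge\max(2,\;SA/4d)$$
exits. The episode starts at the first root. The exits of tree $t<d$ lead to the root of tree $t+1$, and those of tree $d$ lead to an absorbing state. By (1), every episode takes exactly one exit from each tree.

All other steps yield rewards from $P_0$ in every context. They add the constant $(H-d)\mu(0)$ to the value, and we regard them as part of the policy's internal randomness. Write $r_1,\dots,r_d$ for the rewards at the exits.

**Instances.** For $a\in[N]^d$, the instance $\mathcal M_a$ gives exit $a_t$ of tree $t$ the parameters $\theta_m(t,1)$, and gives the other exits $\theta_m(t,0)$. The reference instance $\mathcal M_0$ uses $\theta_m(t,0)$ at all exits. Under $\mathcal M_0$, we have $r_{1:d}\sim Q_{\mathbf 0}$ for every policy, so all policies have the same value $V_0$.

Let $h=dQ_{\mathbf 1}/dQ_{\mathbf 0}-1$, and let $I_a$ indicate that the sequence of exits is $a$. By Definition 4, the likelihood ratio of an episode under $\mathcal M_a$ and $\mathcal M_0$ is $1+I_ah$. Note that $\sum_aI_a=1$.

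**Values.** The marginal of $Q_{\mathbf 1}$ on $r_{1:d-1}$ equals that of $Q_{(1,\dots,1,0)}=Q_{\mathbf 0}$. Hence $\mathbb E_0[h\mid r_{1:d-1}]=0$. Since $I_a$ is determined by $r_{1:d-1}$ and the internal randomness,
$$V_a^\pi-V_0=\mathbb E_0^\pi[I_a\Delta],\qquad\text{where }\Delta=\mathbb E_0[hr_d\mid r_{1:d-1}].$$
The gain is $g=\mathbb E_0\Delta_+$. A policy attains it by taking $a_1,\dots,a_{d-1}$, and then taking $a_d$ exactly when $\Delta>0$. So an $\epsilon$-optimal policy for $\mathcal M_a$ has $V_a^\pi-V_0\ge2g/3$. On the other hand, $\sum_a(V_a^\pi-V_0)_+\le g$. Thus each policy is $\epsilon$-optimal for at most one $a$.

**Information.** Because $\mathbb E_0^\pi[I_ah]=0$, the divergence of one episode under $\mathcal M_0$ from one under $\mathcal M_a$ is
$$\mathbb E_0^\pi\big[I_a\,(h-\log(1+h))\big].$$
For every policy, these quantities sum over $a$ to $\mathrm{KL}(Q_{\mathbf 0}\|Q_{\mathbf 1})$. By the chain rule, the divergence for $K$ episodes, averaged over $a$, equals $K\,\mathrm{KL}(Q_{\mathbf 0}\|Q_{\mathbf 1})/N^d$.

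For a correct algorithm, the event that its output is $\epsilon$-optimal for $\mathcal M_a$ has probability at least $3/4$ under $\mathcal M_a$. Under $\mathcal M_0$, its probability averaged over $a$ is at most $N^{-d}\le1/4$. The average total variation distance is therefore at least $1/2$. By the inequalities of Pinsker and Jensen, the average divergence is at least $1/2$. ∎

### A.2 Proof of Lemma 3.2

The contexts are the nonzero vectors $u\in\mathbb F_2^d$, with equal weights. Indices are cyclic, so $u_{d+1}=u_1$. Put $\delta_t=1$ for $t<d$ and $\delta_d=\delta\in(0,1]$, and define
$$\theta_u(t,0)=\delta_tu_t,\qquad\theta_u(t,1)=\delta_t\,(u_t\oplus u_{t+1}).$$
Then $Q_b$ is the average of $\bigotimes_tP_{\delta_tv_t}$ over the contexts $u$, where $v=L_bu$ and $(L_bu)_t=u_t\oplus b_tu_{t+1}$.

Suppose that $b_t=0$ for some $t$. From $L_bu$ we can read off $u_t$, then $u_{t-1}$, and so on around the cycle. So the linear map $L_b$ is invertible and permutes the nonzero vectors. This gives $Q_b=Q_{\mathbf 0}$.

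On all of $\mathbb F_2^d$, the map $L_{\mathbf 1}$ takes each even-weight value twice and no odd-weight value, while $L_{\mathbf 0}$ takes each value once. Both maps fix $0$, so removing $u=0$ does not change the difference of these counts, which is $(-1)^{|v|}$. Therefore
$$Q_{\mathbf 1}-Q_{\mathbf 0}=\frac1{2^d-1}\bigotimes_{t=1}^d(P_0-P_{\delta_t}),\qquad g=\frac{\|P_0-P_1\|_1^{d-1}\,(\mu(\delta)-\mu(0))}{2(2^d-1)}\ge c_0^d\delta .$$
By continuity, for $\epsilon\le c_0^d$ we can choose $\delta\le C_0^d\epsilon$ with $g=3\epsilon$.

Finally, $Q_{\mathbf 0}$ and $Q_{\mathbf 1}$ agree on $r_{1:d-1}$. Under each, the conditional distribution of $r_d$ is a mixture of $P_0$ and $P_\delta$. The chain rule and joint convexity give $\mathrm{KL}(Q_{\mathbf 0}\|Q_{\mathbf 1})\le C_0\delta^2$. ∎

### A.3 Proof of Lemma 3.3

Let $D=\binom{d+Z-1}{d}$. Choose $D$ distinct parameters in $[0,1]$, and let $\psi_1,\dots,\psi_D\in\mathbb R^Z$ be their probability vectors. We identify a context with the function $b\mapsto\bigotimes_tP_{\theta(t,b_t)}$.

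**Step 1: for each $i\le d$, the tensors $\psi_l^{\otimes i}$ span all symmetric tensors of order $i$.** The coordinates of a symmetric tensor are indexed by multisets of $i$ support points, and there are at most $D$ of these. Their sums $\sigma$ are distinct, as we see by padding each multiset to size $d$ with a fixed support point. Up to positive row and column factors, the matrix of the tensors $\psi_l^{\otimes i}$ is $(e^{\beta\theta_l\sigma})_{l,\sigma}$. A nonzero real exponential sum with at most $D$ terms has fewer than $D$ zeros, so this matrix has full column rank.

**Step 2: a signed solution.** For $j\in[D]$, let $u_j(0)=\psi_1$ and $u_j(1)=\psi_j$. Define
$$U_{j,s}(b)=\bigotimes_{t=1}^su_j(b_t).$$
By Step 1, there are real numbers $a_j$ with $\sum_ja_j\psi_j^{\otimes d}=(\psi_2-\psi_1)^{\otimes d}$. Summing out coordinates gives $\sum_ja_j\psi_j^{\otimes i}=0$ for all $0\le i<d$. Hence
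$$\sum_ja_jU_{j,d}(b)=\mathbb 1\{b=\mathbf 1\}\,(\psi_2-\psi_1)^{\otimes d}.\tag{3}$$

**Step 3: absorbing one context.** We claim that $U_{j,d}$ can be made independent of $b$ by adding at most $Dd(d+1)$ contexts with nonnegative weights.

Suppose that the sum so far is $U_{j,d-i}\otimes\Gamma_i$, where $\Gamma_i$ is a nonnegative combination of the tensors $\psi_l^{\otimes i}$. This holds at the start, with $i=0$ and $\Gamma_0=1$. For $i<d$, write $U=U_{j,d-i-1}$ and make three additions.

1. Add $U\otimes u_j(1-b_{d-i})\otimes\Gamma_i$, which uses at most $D$ contexts. The sum becomes $U\otimes(\psi_1+\psi_j)\otimes\Gamma_i$.
2. Add the $i$ copies of this sum in which the factor $\psi_1+\psi_j$ occupies one of the other positions among the last $i+1$, and $\Gamma_i$ fills the rest. This uses at most $2Di$ contexts. The sum becomes $U\otimes\Xi$, where $\Xi$ is symmetric.
3. By Step 1, write $\Xi=\sum_l\xi_l\psi_l^{\otimes(i+1)}$. Add $U\otimes\sum_l\max(-\xi_l,0)\,\psi_l^{\otimes(i+1)}$, which uses at most $D$ contexts.

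The sum is now $U\otimes\Gamma_{i+1}$, where $\Gamma_{i+1}=\sum_l\max(\xi_l,0)\,\psi_l^{\otimes(i+1)}$. After $d$ rounds it no longer depends on $b$. We have added at most $\sum_{i<d}2D(i+1)=Dd(d+1)$ contexts, as claimed.

**Step 4: conclusion.** Apply Step 3 for every $j$, add the results, and normalize. We obtain a mixture of at most
$$D\,(1+Dd(d+1))\le D^2(d+1)^2\le M$$
contexts. Its distribution $Q$ does not depend on $b$, and each context $U_{j,d}$ has positive weight.

Now add $\tau a_j$ to the weight of $U_{j,d}$. For small $\tau>0$ the weights stay positive, and they still sum to one because $\sum_ja_j=0$. By (3),
$$Q_b=Q+\tau\,\mathbb 1\{b=\mathbf 1\}\,(\psi_2-\psi_1)^{\otimes d}.$$
Since $\psi_1$ and $\psi_2$ have different means, the gain is a positive constant times $\tau$. Since $Q$ has full support on a finite set, $\mathrm{KL}(Q_{\mathbf 0}\|Q_{\mathbf 1})\le C\tau^2$ for small $\tau$. Choose $\tau$ so that the gain is $3\epsilon$. ∎

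### A.4 Proof of Theorem 3.5 for Oblivious Exploration

Here $2^{d-1}\le M$. Use the dynamics of A.1 and the numbers $\delta_t$ of A.2. For $a\in[N]^d$, define instances $\mathcal M_a^+$ and $\mathcal M_a^-$ whose contexts are uniform over the even-weight and odd-weight vectors $v\in\mathbb F_2^d$, respectively. Exit $a_t$ has parameter $\delta_tv_t$. The other exits of tree $t$ have a context-independent parameter with mean $(\mu(0)+\mu(\delta_t))/2$.

Any $d-1$ coordinates of $v$ are independent and uniform. So the two instances have the same reward distribution on every exit sequence other than $a$. On $a$, their distributions are
$$\bigotimes_t\tfrac12(P_0+P_{\delta_t})\;\pm\;\bigotimes_t\tfrac12(P_0-P_{\delta_t}).$$
In the equal mixture of the two instances, all policies have the same value $V_0$. Hence a policy has values $V_0\pm G(\pi)$ in $\mathcal M_a^\pm$. As in A.1, both $G$ and $-G$ have maximum
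$$g=2^{-d-1}\|P_0-P_1\|_1^{d-1}(\mu(\delta)-\mu(0)).$$
Choose $\delta\le C_0^d\epsilon$ with $g=3\epsilon$. Then no policy is $\epsilon$-optimal for both instances.

Under oblivious exploration, the distribution of the paths does not depend on the instance. So some $a$ is followed at most $K/N^d$ times in expectation. As in A.2, each such episode contributes at most $C_0\delta^2$ to the divergence between $\mathcal M_a^+$ and $\mathcal M_a^-$, and the other episodes contribute nothing. Pinsker's inequality gives $C_0\delta^2K/N^d\ge1/2$. ∎

## Appendix B Deferred Proofs for Theorem 3.7

### B.1 Proof of Lemma 3.4

By the $\ell_1$ deviation bound for empirical distributions and a union bound, with probability at least $1-\eta/3$ we have, throughout all phases,
$$\mathrm{TV}\big(T(\cdot|x),\hat T_t(\cdot|x)\big)\le1\wedge\sqrt{S\iota/N_t(x)}.$$

Fix a phase. Let $B_i$, $\pi_i$ and $\hat{\mathbb E}_i$ be the bonus, the policy and the empirical expectation in its $i$-th episode. For an oblivious $\pi$, the distance between the true and empirical path distributions is at most the expected sum of the one-step distances, under either kernel. It is therefore at most $\min(\mathbb E^\pi B_i,\hat{\mathbb E}_i^\pi B_i)$. Since $0\le B_i\le H+1$, these two expectations are within a factor $H+2$ of each other. Hence
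$$\mathbb E^\pi B_i\le(H+2)\,\hat{\mathbb E}_i^{\pi_i}B_i\le(H+2)^2\,\mathbb E^{\pi_i}B_i .$$

A counter that is incremented $v$ times contributes at most $3\sqrt{\iota v}$ to the realized bonuses, or $3\sqrt{S\iota v}$ if it is a transition counter. By Cauchy–Schwarz, the realized bonuses sum to at most
$$3\sqrt{\iota(SA)^kK_0}+3H\sqrt{\iota S^2AK_0}.$$
By Azuma's inequality, with probability at least $1-\eta/3$ over all phases, $\sum_i\mathbb E^{\pi_i}B_i$ exceeds this by at most $CH\sqrt{\iota K_0}$. The final bonus $B^J$ of phase $J$ is at most every $B_i$, and $k\ge2$. Therefore
$$\sup_\pi\mathbb E^\pi B^J\le CH^3\sqrt{\iota(SA)^k/K_0}\le\frac{\zeta}{2H^k}$$
once $K_0\ge CH^{2k+6}\iota(SA)^k/\zeta^2$. This proves the claim about path distributions.

Exploration is oblivious. So, given all the paths, the reward vectors of different episodes are independent and have their true mixture distributions. By Hoeffding's inequality, the true model is feasible in Step 2 with probability at least $1-\eta/3$. Then $e(x)\le2\sum_JB^J(x)$. There are at most $H^k$ phases, which proves the remaining claim. ∎

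### B.2 Proof of Lemma 4.1

We begin with an expansion, a form of the elimination argument in [5, 2]. For functions $f_1,\dots,f_D$ on $[n]$,
$$\prod_{t=1}^Df_t=\sum_{\substack{I\subseteq[D]\\|I|<n}}\;\prod_{t\notin I}f_t(j_t)\prod_{t\in I}\big(f_t-f_t(j_t)\big),\qquad j_t=1+|I\cap[t-1]|.\tag{4}$$
To see this, process the factors in order with a pointer $j$ that starts at 1. Split $f_t=f_t(j)+(f_t-f_t(j))$, and advance the pointer whenever the second summand is chosen. A term in which the pointer advances $n$ times vanishes at every point of $[n]$.

Let $m_*=\max_{|\gamma|<n}|m_\gamma|$. Applying (4) to the $|\gamma|$ linear factors of a monomial gives
$$|m_\gamma|\le\sum_I2^{|I|}m_*\le3^{|\gamma|}m_*.\tag{5}$$
It remains to show that $m_*\le\Lambda^{12n^2}\xi$, where $\Lambda=2n$. We may assume $m_*>0$.

On the set $|\gamma|\le3n$, define the weight
$$W(\gamma)=\Lambda^{\|\gamma\|_2^2-12n|\gamma|}\le1,$$
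and let $\gamma$ maximize $W(\gamma)|m_\gamma|$. The maximum is at least $\Lambda^{-12n(n-1)}m_*$. By (5), an index of degree greater than $2n$ has value at most $\Lambda^{-15n^2}3^{3n}m_*\le\Lambda^{-12n^2}m_*$, which is smaller. Hence $|\gamma|\le2n$.

Suppose that $\gamma$ has more than $\log_2n$ nonzero entries. Choose $\lfloor\log_2n\rfloor+1\le n$ of these coordinates, and choose $n+1$ distinct subsets of them. For two such subsets $U,V$, define
$$R_{UV}=\frac{d_U}{d_V}\,m_{\gamma+1_U-1_V},\qquad d_U=\Lambda^{\sum_{t\in U}(2\gamma_t-12n)}.$$
Each index $\gamma+1_U-1_V$ is nonnegative and has degree at most $3n$. The factorization
$$m_{\gamma+1_U-1_V}=\sum_{j=1}^n\big(c_jz_j^{1_U}\big)\big(z_j^{\gamma-1_V}\big)$$
shows that $R$ has rank at most $n$. On the other hand,
$$W(\gamma+1_U-1_V)=W(\gamma)\,\frac{d_U}{d_V}\,\Lambda^{|U\triangle V|}.$$
So maximality gives $|R_{UV}|\le|m_\gamma|/2n$ for $U\ne V$, while $R_{UU}=m_\gamma\neq0$. Then $R$ is strictly diagonally dominant and has rank $n+1$, a contradiction.

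Thus the hypothesis applies to $\gamma$, and $\xi\ge W(\gamma)|m_\gamma|\ge\Lambda^{-12n^2}m_*$. ∎

### B.3 Proof of Lemma 4.2

Let $n=2M$, and let $\varphi_l(\theta)$ be the probability of the $l$-th cell under $P_\theta$. We first record a consequence of the classical rule of signs for Laplace transforms.

**Lemma B.1.** *Let $f$ be smooth on $[0,1]$, and let $y_1,\dots,y_n\in[0,1]$. At these points, $f$ agrees with a linear combination of $\varphi_1,\dots,\varphi_n$ whose coefficients have $\ell_1$ norm at most $C\max_{i<n}\|f^{(i)}\|_\infty$. The same holds with $1,\theta,\dots,\theta^{n-1}$ in place of the $\varphi_l$.*

*Proof.* Up to a positive factor, a nontrivial combination of the $\varphi_l$ equals $\int s(r)e^{\beta\theta r}d\rho(r)$, where $s$ is constant on each cell. Choose at most $n-1$ cell endpoints $\tau$ so that $s(r)\prod_\tau(r-\tau)$ has one sign. Applying $\prod_\tau(\partial_\theta-\beta\tau)$ then gives a function without zeros. By Rolle's theorem, each factor removes at most one zero. So the combination has fewer than $n$ zeros, counted with multiplicity. The same is true of nonzero polynomials of degree less than $n$.

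For either basis, the $n\times n$ matrix of divided differences at $(y_1,\dots,y_i)$, $i\in[n]$, is therefore invertible, even when points coincide. It is continuous on the compact set $[0,1]^n$, so its inverse is uniformly bounded. Now match the divided differences of $f$, which are bounded by $\max_{i<n}\|f^{(i)}\|_\infty$. ∎

**Moments.** Fix a path $x$, and list the true and fitted contexts together. Let $c_j$ be the weight of context $j$, with a minus sign if it is fitted. Let $z_{jt}$ be its parameter at $x_t$.

Suppose that $|\gamma|\le2n$ and that $\gamma$ has at most $k$ nonzero entries. Its support lies in some $J\in\mathcal J$. For each $t\in J$, use Lemma B.1 to replace $\theta^{\gamma_t}$ by a combination of the $\varphi_l$ at the points $z_{1t},\dots,z_{nt}$. This gives $|m_\gamma|\le Ce(x)$. Since $k=\lfloor\log_2n\rfloor$, Lemma 4.1 yields
$$|m_\gamma|\le Ce(x)\qquad\text{whenever }|\gamma|\le n^2.\tag{6}$$

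**Densities.** The difference between the true and fitted reward densities on $x$ is
$$\Phi(x,r)=\sum_jc_j\prod_tp_{z_{jt}}(r_t).$$
Let $q_0(r)=\max_{i<n}\sup_\theta|\partial_\theta^ip_\theta(r)|$ and $q(r)=(1+|r|)q_0(r)$. By Definition 1, $q$ is $\rho$-integrable.

Apply (4) with $f_t(j)=p_{z_{jt}}(r_t)$. By Lemma B.1, each factor $f_t(j)-f_t(j_t)$ is a polynomial in $z_{jt}$ of degree less than $n$, with coefficient norm at most $Cq_0(r_t)$. Each term has fewer than $n$ such factors. So (6) gives, for each time $s$,
$$|r_s\Phi(x,r)|\le Ce(x)\sum_{|I|<n}\;\prod_{t\notin I\cup\{s\}}p_{z_{j_t,t}}(r_t)\prod_{t\in I\cup\{s\}}q(r_t).\tag{7}$$

**Values.** The value difference is the integral of $\sum_sr_s\Phi(x,r)$ against the policy and transition factors. Fix $I$ and $s$, which also fixes the indices $j_t$. Up to a constant, the product in (7) is a density of independent rewards whose distributions depend only on $(t,x_t)$. Running $\pi$ on such rewards gives an oblivious policy $\pi'$. So this term integrates to at most $C\,\mathbb E^{\pi'}e(x)$. There are at most $nH^n$ pairs $(I,s)$. ∎

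## Appendix C Proof of Theorem 3.8

In this appendix, constants may also depend on $H$. We describe a context on a path by its success probabilities $y\in[0,1]^H$. The next lemma is a Weierstrass-type division, with random weights used to isolate the leading terms.

**Lemma C.1.** *For each $k$-subset $J\subseteq[H]$, let $f_J$ be a multilinear polynomial in $y_J$ whose largest coefficient has absolute value 1. Let $F$ be a polynomial whose degree and coefficients are bounded by a constant. For every $\ell\ge1$, there is a polynomial $G$ of degree at most $\ell$, each of whose monomials involves fewer than $2k$ variables, such that*
$$|F-G|\le C\Big(2^{-\ell}+\sum_Jf_J^2\Big)\quad\text{on }[0,1]^H .$$

*Proof.* For weights $\lambda_t\ge2$, define $\|F\|=\sum_\gamma|F_\gamma|\lambda^\gamma$. This norm is submultiplicative and dominates the supremum norm on $[0,1]^H$.

Draw each $\log\lambda_t$ independently and uniformly from $[1,1+R]$. Two distinct nonzero terms of $f_J$ have norms within a factor $5\cdot2^k$ of each other with probability at most $2\log(5\cdot2^k)/R$. For a large constant $R$, a union bound gives weights for which this happens for no pair. Fix these weights. Each $f_J$ then has a leading term of norm at least 1, and its other terms together have at most one fifth of that norm.

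For disjoint $J,J'$, it follows that $f_Jf_{J'}=u+v$. Here $u$ is a multilinear term in $y_{J\cup J'}$ with $\|u\|\ge1$, and
$$\|v\|\le(1.2^2-1)\|u\|\le\|u\|/2.$$
If a monomial $y^\gamma$ involves at least $2k$ variables, choose disjoint $J,J'$ among them and write
$$y^\gamma=(y^\gamma/u)\,f_Jf_{J'}-(y^\gamma/u)\,v .$$
The multiplier $y^\gamma/u$ has norm at most $\|y^\gamma\|$, and the last term has norm at most $\|y^\gamma\|/2$.

Apply this to all such monomials of $F$, set the other monomials aside, and repeat on the remainder. The norm of the remainder at least halves each time. In the limit,
$$F=G_\infty+\sum_{J,J'}h_{JJ'}f_Jf_{J'},\qquad\|G_\infty\|\le2\|F\|,\qquad\sum_{J,J'}\|h_{JJ'}\|\le2\|F\|,$$
where each monomial of the power series $G_\infty$ involves fewer than $2k$ variables. Truncating $G_\infty$ at degree $\ell$ changes its values by at most $2^{-\ell}\|G_\infty\|$. Finally, $|f_Jf_{J'}|\le\sum_{J''}f_{J''}^2$ and $\|F\|\le C$. ∎

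**First round.** Run Steps 1 and 2 of Algorithm 1 with the cells $\{0\},\dots,\{L\}$ and $\eta=1/8$. Assume the conclusion of Lemma 3.4.

Fix a path $x$. Multilinear polynomials in $k$ variables form a space of dimension $2^k>M$. So for each $k$-subset $J$ we can choose $f_J$, normalized as in Lemma C.1, that vanishes at all the fitted contexts.

Since $L\ge2$, the functions $1,y_t,y_t^2$ are linear combinations of binomial outcome probabilities. Hence $f_J^2$ is a bounded linear combination of joint outcome probabilities at $x_J$. Its mean under the fitted model is zero, so the true contexts $y_m(x)$ satisfy
$$\sum_mw_mf_J(y_m(x))^2\le Ce(x).\tag{8}$$

**Linearization.** For $r\in\{0,\dots,L\}^H$, let $F_r(y)$ be the probability of the reward sequence $r$. Let $G_{r,x}$ be its approximation from Lemma C.1, which the agent can compute. For a deterministic policy $\pi$, let $\pi_r$ be the oblivious policy that acts as if the rewards were $r$. Then
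$$V^\pi=\sum_r\Big(\sum_tr_t\Big)\,\mathbb E^{\pi_r}\Big[\sum_mw_mF_r(y_m(x))\Big].$$
By Lemma 3.4, replacing $T$ by $\hat T$ changes this expression by at most $C\zeta$. Since $e\le1$, we also have $\hat{\mathbb E}^{\pi_r}e(x)\le2\zeta$. By (8), replacing $F_r$ by $G_{r,x}$ then changes it by at most $C(\zeta+2^{-\ell})$.

The result is a known linear function of the moments $\sum_mw_m\prod_iy_m(x_i)^{\gamma_i}$, taken over $(2k-1)$-tuples of state-actions and exponents $0\le\gamma_i\le\ell$. Collect these moments in a vector $\vartheta$ of dimension $D=(SA(\ell+1))^{2k-1}$. If $2^{-\ell}\le\zeta$, we have known features $\phi(\pi)\in\mathbb R^D$ such that
$$|V^\pi-\langle\phi(\pi),\vartheta\rangle|\le C\zeta\quad\text{for every deterministic }\pi.\tag{9}$$

**Second round.** There are finitely many deterministic policies, and one of them is optimal. Choose at most $D$ policies $\pi_i$ whose features form a basis of maximum volume for the span of all the features, that is, a barycentric spanner [11]. By Cramer's rule, every feature vector can be written as $\phi(\pi)=\sum_ia_i(\pi)\phi(\pi_i)$ with $|a_i(\pi)|\le1$.

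Run each $\pi_i$ for $C\zeta^{-2}\log(16D)$ episodes. With probability at least $7/8$, all the empirical values $\hat V_i$ are accurate to within $\zeta$. By (9), every deterministic $\pi$ then satisfies
$$\Big|V^\pi-\sum_ia_i(\pi)\hat V_i\Big|\le CD\zeta .$$

Take $\zeta=\epsilon/(2CD)$ and $\ell=\lceil C'\log(2SA/\epsilon)\rceil$, with $C'$ large enough that $2^{-\ell}\le\zeta$. The policy maximizing $\sum_ia_i(\pi)\hat V_i$ is then $\epsilon$-optimal. The two rounds together use
$$\tilde O\big(((SA)^k+D)\,D^2/\epsilon^2\big)=\tilde O\big((SA)^{6k-3}/\epsilon^2\big)$$
episodes. Together with Theorem 3.5, this gives $\kappa=\Theta(\log M)$. ∎
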